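# Procrustes–Wasserstein Alignment of Sampled Smooth Shapes: Limit Laws, Critical Dimension and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rigid motion obtained by solving the modified Benamou–Brenier, or Procrustes–Wasserstein, problem between two independent samples of size $n$. The underlying measures have smooth positive densities on compact connected $k$-dimensional submanifolds of $\mathbb R^d$. We assume that their optimal alignment is unique and nondegenerate, and that the aligned transport map is smooth with a uniformly convex potential. We prove that the empirical rotation converges at the rate $n^{-\min\{1/2,\,2/k\}}$. For $k\le3$, the rotation and all smooth statistics of the optimal matching are jointly asymptotically normal. Examples show that the centered limit law can fail for $k=4$ and that the rate is sharp for every $k\ge5$. If both samples come from the same closed manifold or smooth domain, carrying a density without rotational symmetry, the limit law for the rotation persists up to $k=5$. With probability tending to one, alternating minimization started in a neighborhood independent of $n$ reaches the same accuracy in $O(\log n)$ steps.

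## 1 Introduction

Optimal transport compares shapes without requiring correspondences between their points. If the shapes are recorded in different frames, one also minimizes over rigid motions. This gives the Procrustes–Wasserstein problem [1, 2, 3], which Meugang Toukam, von Renesse and Storn [4] identified with a modified Benamou–Brenier (MBB) problem in which rigid motion is free. In registration, the output of interest is the rigid motion, and the input is two finite samples.

The existing theory says little about the accuracy of this output. The convergence analysis of [4] concerns a fixed grid and assumes that the iterates stay near a regular solution. The planar finite problem can be solved exactly [5], and local strong convexity is known for a related objective on $O(d)$ [6]. Recovery theorems such as [7] treat planted models, where one cloud is a noisy copy of the other. Independent samples have no true correspondence. For $k\ge3$ they lie at Wasserstein distance of order $n^{-1/k}$ from their laws, and stability estimates give the same order for the rotation.

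For unregularized transport between continuous laws, limit theorems are known for the optimal cost [8, 9] and for minimum Wasserstein estimators on the line [10]. The result closest to ours is that of Goldman and Huesmann [11]. They obtain Gaussian fluctuations for the transport between the uniform measure and one sample in dimensions two and three, as predicted by the linearization ansatz of [12]. In that setting the displacement is a gradient field. A matching between two samples can also carry a circulating current, and the optimal rotation responds to it. This leads to the question:

*Can the rotation be recovered far below the spacing of the sample points, and what is the law of its error?*

**Our contributions.** All results hold under the smoothness and nondegeneracy assumptions of Section 2.1. The exponents depend on the intrinsic dimension $k$ only.

1. **Rate and limit law.** The error of the rotation is $O_P(n^{-\min\{1/2,2/k\}})$. For $k\le3$ it is asymptotically normal, jointly with the smooth statistics of the matching (Theorem 1).
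2. **Congruent shapes.** For two samples of one closed manifold or smooth domain, the limit law of the rotation also holds for $k=4,5$ (Theorem 1).
3. **Convergence of alternating minimization.** With probability tending to one, the scheme converges geometrically down to the statistical error. Its basin and contraction factor do not depend on $n$ (Theorem 3).
4. **Sharpness.** For general pairs, the range $k\le3$ and the exponent $2/k$ cannot be improved (Theorem 4).

The proof splits an infinitesimal rotation into a gradient and a measure-preserving field, which is the linearization of Brenier's polar factorization [13]. The gradient produces a sum of independent terms. The other field moves the samples without changing their law, as in the statistical tilt symmetry of disordered systems. Our main tool, Lemma 4, bounds the effect of this motion on the matching cost.

## 2 The empirical MBB problem

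### 2.1 Definition and assumptions

Let $d\ge2$ and let $M\subset\mathbb R^d$ be a compact connected $C^\infty$ submanifold of dimension $k\ge1$, with or without boundary. Let $\mu_0=\mu$ be a probability measure on $M$ with a strictly positive $C^\infty$ density. By [4, Theorem 1], the MBB value is
$$\bar d^2(\mu_0,\mu_1)=\min_{(Q,b)\in SE(d)}W_2^2\big(\mu_0,(Q,b)_\#\mu_1\big).$$
The problem is equivariant, so we center both measures and put $\mu_1$ in optimal position.

**Assumption 1 (Regular transport).** We have $\mu_1=T_\#\mu$ with $T\in C^\infty(M;\mathbb R^d)$. There are $\varphi\in C^\infty(M)$ and $c>0$ such that
$$D(u,v):=\varphi(u)-\varphi(v)-T(v)\cdot(u-v)\ge c|u-v|^2\qquad\text{for all }u,v\in M.$$

**Assumption 2 (Nondegenerate alignment).** There is $c>0$ such that
$$W_2^2(\mu_0,Q_\#\mu_1)\ge W_2^2(\mu_0,\mu_1)+c|Q-I|^2\qquad\text{for all }Q\in SO(d).$$

With $\tilde\varphi(v)=v\cdot T(v)-\varphi(v)$ we have $u\cdot T(v)=\varphi(u)+\tilde\varphi(v)-D(u,v)$. Thus $T$ is the optimal map, and it is injective.

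Assumption 1 holds for smooth positive densities on smooth uniformly convex domains [14]. It also holds for $T=\mathrm{id}$. In that case Assumption 2 just says that no nontrivial rotation preserves $\mu$ (Remark 1). The next assumption is used only where it is stated.

**Assumption 3 (Congruent shapes).** We have $T=\mathrm{id}$, and either $\partial M=\emptyset$ or $k=d$.

We observe $U_1,\dots,U_n$ and $Y_j=T(V_j)$, $1\le j\le n$, where all $U_i,V_j$ are independent with law $\mu$. Let $\alpha_n,\beta_n$ be the empirical measures of the $U_i$ and the $V_j$. We view couplings of the observed samples as elements of $\Pi(\alpha_n,\beta_n)$.

Let $(\hat Q_n,\hat b_n,\hat\pi_n)$ be any measurable minimizer of
$$\int|u-QT(v)-b|^2\,d\pi,\qquad (Q,b)\in SE(d),\quad \pi\in\Pi(\alpha_n,\beta_n).$$
In terms of the sample means, $\hat b_n=\bar U-\hat Q_n\bar Y$. For fixed $Q$, the optimal couplings are those maximizing $\int u\cdot QT(v)\,d\pi$. We denote their set by $\mathrm{Opt}_n(Q)$.

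Constants $c,C$ may depend on the measures and on fixed test functions, but never on $n$.

### 2.2 Geometric structure of the problem

The function $D\ge0$ vanishes on the diagonal, and hence so does its differential. Therefore
$$g_v:=d_u^2D(v,v)=-d_ud_vD(v,v)$$
is a smooth Riemannian metric on $M$. For tangent fields we put $\langle w,w'\rangle_g=\int g(w,w')\,d\mu$. For a function $f$ on $M\times M$ we put $f^\Delta(v)=f(v,v)$.

**Lemma 1 (Helmholtz decomposition).** For $f\in C^\infty(M\times M)$ there are a smooth function $\psi_f$ and a smooth tangent field $w_f$, both linear in $f$, such that
$$d_uf(v,v)=d\psi_f(v)+g_v(w_f,\cdot).$$
The flow of $w_f$ preserves $M$ and $\mu$.

*Proof.* Put $w_f=g^{-1}(d_uf-d\psi_f)$ and require $\int d\chi(w_f)\,d\mu=0$ for all $\chi\in C^\infty(M)$. This is a uniformly elliptic Neumann problem for $\psi_f$. It has a unique solution of mean zero, which is smooth up to the boundary. The equation says that $\mu w_f$ is divergence free and that $w_f$ is tangent to $\partial M$. ∎

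We define
$$Z_n(f)=\int\psi_f\,d(\alpha_n-\mu)+\int(f^\Delta-\psi_f)\,d(\beta_n-\mu).$$
By the classical central limit theorem, the variables $\sqrt n\,Z_n(f)$ have a joint centered Gaussian limit, with variances $\mathrm{Var}_\mu\psi_f+\mathrm{Var}_\mu(f^\Delta-\psi_f)$.

For $E\in\mathfrak{so}(d)$ let $f_E(u,v)=u\cdot ET(v)$, with corresponding $\psi_E$ and $w_E$. Using the Frobenius product, define $\mathbf Z_n\in\mathfrak{so}(d)$ and symmetric operators $\mathcal A,\mathcal B,\mathcal H$ on $\mathfrak{so}(d)$ by
$$\langle\mathbf Z_n,E\rangle=Z_n(f_E),\qquad \langle\mathcal AE,E\rangle=\int Ex\cdot ET(x)\,d\mu,\qquad\langle\mathcal BE,E\rangle=\langle w_E,w_E\rangle_g,\qquad \mathcal H=\mathcal A-\mathcal B.$$

**Theorem 1 (Rate and limit law).** Let Assumptions 1 and 2 hold. Then $\mathcal H$ is positive definite. With $\bar E_n:=\mathcal H^{-1}\mathbf Z_n$, we can write $\hat Q_n=\exp\hat E_n$, where
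$$|\hat E_n-\bar E_n|=\begin{cases}o_P(n^{-1/2}),&k\le3,\\ O_P(n^{-2/k}),&k\ge4.\end{cases}\tag{1}$$
If Assumption 3 also holds, then
$$|\hat E_n-\bar E_n|=\begin{cases}o_P(n^{-1/2}),&k\le5,\\ O_P\big(n^{-8/(3k)}\log^2n\big),&k\ge6.\end{cases}\tag{2}$$
For $k\le3$ and every $f\in C^\infty(M\times M)$, moreover,
$$\int f\,d\hat\pi_n-\int f^\Delta d\mu=Z_n(f)+\langle w_f,w_{\bar E_n}\rangle_g+o_P(n^{-1/2}).\tag{3}$$

In particular, in the first cases of (1) and (2),
$$\sqrt n\,\hat E_n\ \Longrightarrow\ \mathcal N(0,\mathcal H^{-1}\Sigma\mathcal H^{-1}),\qquad\langle\Sigma E,E\rangle=\mathrm{Var}_\mu\psi_E+\mathrm{Var}_\mu(f_E^\Delta-\psi_E).$$
The proof occupies Sections 2.3–6.

### 2.3 A normal form for the perturbed cost

Fix $f\in C^\infty(M\times M)$. For $\theta=(E,t)\in\mathfrak{so}(d)\times\mathbb R$ put
$$c_\theta(u,v)=u\cdot e^ET(v)+tf(u,v),\qquad \dot c_\theta=f_E+tf.$$
Let $\psi_\theta,w_\theta$ correspond to $\dot c_\theta$, and let $\Phi_\theta$ be the flow of $w_\theta$ at time $1/2$. Set
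$$q(\theta)=\int c_\theta^\Delta\,d\mu+\tfrac12\langle w_\theta,w_\theta\rangle_g.$$
Below, $m=2$ is always allowed. The value $m=3$ is allowed if $T=\mathrm{id}$ and $f(u,v)=-f(v,u)$.

**Lemma 2 (Normal form).** For $|\theta|\le1$ we have
$$c_\theta(\Phi_\theta u,\Phi_\theta^{-1}v)=\varphi_\theta(\Phi_\theta u)+\tilde\varphi_\theta(\Phi_\theta^{-1}v)-D(u,v)+R_\theta(u,v),$$
where the following estimates hold uniformly:

1. $|R_\theta(u,v)|\le C|\theta||u-v|^m+C|\theta|^{5/2}$;
2. $\varphi_\theta=\varphi+\psi_\theta+O(|\theta|^2)$ and $\tilde\varphi_\theta=\tilde\varphi+\dot c_\theta^\Delta-\psi_\theta+O(|\theta|^2)$;
3. $\int(\varphi_\theta+\tilde\varphi_\theta)\,d\mu=q(\theta)+O(|\theta|^3)$.

*Proof.* Let $P_\theta(u,v)=(c_\theta-c_0-D)(\Phi_\theta u,\Phi_\theta^{-1}v)+D(u,v)$, and define
$$\varphi_\theta=\varphi+\psi_\theta\circ\Phi_\theta^{-1},\qquad\tilde\varphi_\theta=\tilde\varphi+(P_\theta^\Delta-\psi_\theta)\circ\Phi_\theta,$$
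$$R_\theta(u,v)=P_\theta(u,v)-P_\theta(v,v)-\psi_\theta(u)+\psi_\theta(v).$$
The identity follows from $c_0(u,v)=\varphi(u)+\tilde\varphi(v)-D(u,v)$.

The function $P$ is smooth in all variables and $P_0=0$. Its linear part in $\theta$ is
$$\dot P_\theta=\dot c_\theta-\tfrac12d_uD\,[w_\theta(u)]+\tfrac12d_vD\,[w_\theta(v)].$$
Thus $\dot P_\theta^\Delta=\dot c_\theta^\Delta$, which gives assertion 2.

Next,
$$d_u\dot P_\theta(v,v)=d_u\dot c_\theta(v,v)-g(w_\theta,\cdot)=d\psi_\theta.$$
So the linear part $\dot R_\theta$ vanishes on the diagonal together with its differential, and $|\dot R_\theta|\le C|\theta||u-v|^2$. If $m=3$, then $\dot R_\theta$ is antisymmetric. In a chart, $\dot R_\theta(z+h,z-h)$ is then odd in $h$, and the bound improves to $C|\theta||u-v|^3$. Since $R_\theta$ vanishes on the diagonal,
$$|R_\theta-\dot R_\theta|\le C|\theta|^2|u-v|\le C|\theta|^{5/2}+C|\theta||u-v|^3.$$
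This proves assertion 1.

By invariance of $\mu$ and Taylor expansion,
$$\begin{aligned}\int P_\theta^\Delta d\mu&=\int(c_\theta-c_0-D)(\Phi_\theta^2v,v)\,d\mu\\&=\int\Big(c_\theta^\Delta-c_0^\Delta+d_u\dot c_\theta(v,v)[w_\theta]-\tfrac12g(w_\theta,w_\theta)\Big)d\mu+O(|\theta|^3).\end{aligned}$$
Lemma 1 and $\int d\psi_\theta(w_\theta)\,d\mu=0$ give assertion 3. ∎

Put $D_\tau=D-\tau|u-v|^m$, and fix $\tau_0>0$ with $D_{\tau_0}\ge D/2$. For $\alpha,\beta\in\mathcal P(M)$ define
$$L_\tau(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int D_\tau\,d\pi,\qquad L=L_0,\qquad\Lambda=L_0-L_{\tau_0}\in[0,L].$$
Since $L_\tau$ is concave and nonincreasing in $\tau$, we have $|L_\tau-L|\le|\tau|\Lambda/\tau_0$ for $|\tau|\le\tau_0$. Write $\alpha^\theta=(\Phi_\theta^{-1})_\#\alpha$ and $\beta^\theta=(\Phi_\theta)_\#\beta$. For small $\theta$, Lemma 2 gives
$$\Big|\max_{\pi\in\Pi(\alpha,\beta)}\int c_\theta\,d\pi-\int\varphi_\theta\,d\alpha-\int\tilde\varphi_\theta\,d\beta+L(\alpha^\theta,\beta^\theta)\Big|\le C|\theta|\,\Lambda(\alpha^\theta,\beta^\theta)+C|\theta|^{5/2}.\tag{4}$$

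Let $S=\int xT(x)^\top d\mu$. Taking $\alpha=\beta=\mu$ in (4), for which $L=\Lambda=0$, yields
$$W_2^2(\mu_0,e^E_\#\mu_1)=W_2^2(\mu_0,\mu_1)-2\langle E,S\rangle+\langle\mathcal HE,E\rangle+O(|E|^{5/2}).\tag{5}$$
Under Assumption 2, therefore, $S$ is symmetric and $\mathcal A\ge\mathcal H>0$.

**Remark 1.** For $T=\mathrm{id}$, the field $w_E$ is the orthogonal projection of $Ex$ onto the measure-preserving fields. Hence
$$\langle\mathcal HE,E\rangle=\int|Ex-w_E|^2d\mu.$$
This is the squared Benamou–Brenier norm of $\nabla\cdot(\mu Ex)$, the operator whose degeneracy is discussed in [4, Section 8]. It vanishes only if the rotations $e^{tE}$ preserve $\mu$. By (5) and compactness, Assumption 2 holds exactly when no nontrivial rotation preserves $\mu$.

## 3 Abstract estimates

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of the form $\int|\nabla G|^2d\mu$ on $H^1(M)$, with $L^2(\mu)$-orthonormal eigenfunctions $\phi_j$. Weyl's law gives $\lambda_j\ge cj^{2/k}$. We denote by $H_s$ the associated heat semigroup at time $s^2$, and by $p_s$ its kernel with respect to $\mu$.

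The norm $\|\cdot\|$ is that of $L^2(\mu)$, and $\|\cdot\|_{-1}$ is dual to $\|\nabla\cdot\|$. We set
$$e_n=\begin{cases}n^{-1},&k=1,\\ n^{-1}\log n,&k=2,\\ n^{-2/k},&k\ge3.\end{cases}$$
The next bound is classical. We include the heat-flow proof of [15, 16] to cover manifolds with boundary.

**Lemma 3 (Mean matching cost).** We have $\mathbb E\,W_2^2(\alpha_n,\mu)+\mathbb E\,L(\alpha_n,\beta_n)\le Ce_n$.

*Proof.* The coordinate functions $x_1,\dots,x_d$ give
$$\mathbb E\,W_2^2(\alpha_n,H_s\alpha_n)\le2\sum_{l}\int x_l\,(x_l-H_sx_l)\,d\mu\le2ks^2.$$
The linear interpolation $(1-t)\mu+tH_s\alpha_n$ dominates $(1-t)\mu$. The Benamou–Brenier formula thus gives $W_2(H_s\alpha_n,\mu)\le2\|H_s\alpha_n-\mu\|_{-1}$. Finally,
$$\mathbb E\|H_s\alpha_n-\mu\|_{-1}^2=\frac1n\sum_{j\ge1}\frac{e^{-2s^2\lambda_j}}{\lambda_j}.\tag{6}$$
For $s\le1$, the sum is at most $C$, $C\log(2/s)$ or $Cs^{2-k}$, according as $k=1$, $k=2$ or $k\ge3$. Take $s=n^{-1/k}$ and use $D\le C|u-v|^2$. ∎

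Define the $H^{1/2}$ seminorm by
$$[G]^2=\sum_{j\ge1}\sqrt{\lambda_j}\Big(\int G\phi_j\,d\mu\Big)^2.$$
It satisfies $c\,\mathrm{Var}_\mu G\le[G]^2\le C\|\nabla G\|^2$. For a function $F$ on $M^N$, let $[F]_i$ be this seminorm in the $i$-th variable.

**Lemma 4 (Moving all points at once).** Let $\Phi_1,\dots,\Phi_N$ be time-one flows of smooth $\mu$-preserving fields that are bounded by $a$. Let $X_1,\dots,X_N$ be independent with law $\mu$. Then every Lipschitz $F\colon M^N\to\mathbb R$ satisfies
$$\mathbb E\big|F(\Phi_1X_1,\dots,\Phi_NX_N)-F(X_1,\dots,X_N)\big|^2\le2a\sum_{i=1}^N\mathbb E[F]_i^2.$$

*Proof.* For one such flow $\Phi$, integration along trajectories gives $\|G-G\circ\Phi\|\le a\|\nabla G\|$. The adjoint of $G\mapsto G-G\circ\Phi$ is $G\mapsto G-G\circ\Phi^{-1}$, and it obeys the same bound. Interpolating between the two bounds gives
$$\Big|\int G'\,(G-G\circ\Phi)\,d\mu\Big|\le a\,[G]\,[G'].$$

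Let $F^{(i)}$ be $F$ with its first $i$ arguments moved. Since $F^{(N)}$ and $F$ have the same law,
$$\mathbb E|F^{(N)}-F|^2=2\,\mathbb E\big[F\,(F-F^{(N)})\big]=2\sum_i\mathbb E\big[F\,(F^{(i-1)}-F^{(i)})\big].$$
Apply the one-variable estimate in the $i$-th variable, followed by the Cauchy–Schwarz inequality. The claim follows because $\mathbb E[F^{(i-1)}]_i^2=\mathbb E[F]_i^2$. ∎

The last lemma is a version of the convexity argument common in asymptotic statistics. If $\rho+K|\cdot|^2$ is convex, we call $z$ a subgradient of $\rho$ at $\theta$ when $z+2K\theta$ is a subgradient of $\rho+K|\cdot|^2$ there.

**Lemma 5 (From values to subgradients).** Given $K,\eta>0$, there are $\eta'>0$ and a finite set $\mathcal S\subset\{\theta\in\mathbb R^p:|\theta|<2\}$ with the following property. If $\rho+K|\cdot|^2$ is convex on $\{|\theta|<2\}$ and $|\rho|\le\eta'$ on $\mathcal S$, then all subgradients of $\rho$ on $\{|\theta|\le1\}$ have norm at most $\eta$.

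*Proof.* Otherwise there are counterexamples $\rho_j$ tending to zero on a countable dense set. The convex functions $\rho_j+K|\cdot|^2$ then converge locally uniformly to $K|\cdot|^2$. Their subgradients converge uniformly on compact sets [17, Theorems 10.8 and 24.5], a contradiction. ∎

## 4 Application to the empirical matching

Regard $L_n=L(\alpha_n,\beta_n)$ as a function of the $2n$ sample points. We need a sequence $\gamma_n$ such that
$$\mathbb E\,\Lambda(\alpha_n,\beta_n)+n\sum_{i=1}^{2n}\mathbb E[L_n]_i^2\le C\gamma_n.\tag{7}$$
Two choices will be used.

- **General case:** $m=2$ and $\gamma_n=e_n$. Indeed, $L_n$ is a minimum of finitely many smooth functions, and $|\nabla D|^2\le CD$. Hence $\sum_i|\nabla_iL_n|^2\le CL_n/n$ almost everywhere, and Lemma 3 gives (7).
- **Congruent case:** Assumption 3 holds, $k\ge4$, $f$ is antisymmetric, $m=3$ and $\gamma_n=n^{-8/(3k)}\log^2n$. Here (7) is Proposition 1, proved independently in Section 6.

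Put
$$\varepsilon_n=\gamma_n+(\gamma_n/n)^{1/3}.$$
If $\gamma_n=o(n^{-1/2})$, then $\varepsilon_n=o(n^{-1/2})$. If $\gamma_n\ge n^{-1/2}$, then $\varepsilon_n\le2\gamma_n$.

**Theorem 2 (Uniform linearization).** Let Assumption 1 hold, and let $f$ and $\gamma_n$ be as in one of the two cases. For every $\eta>0$ there are $\delta>0$ and random variables $\Xi_n=O_P(\varepsilon_n)$ such that
$$\Big|\int f\,d\pi-\int f^\Delta d\mu-Z_n(f)-\langle w_f,w_E\rangle_g\Big|\le\eta|E|+\Xi_n\tag{8}$$
holds simultaneously for all $|E|\le\delta$ and all $\pi\in\mathrm{Opt}_n(e^E)$.

For $E=0$ and $k\le3$, this is a central limit theorem for the ordinary optimal matching of two samples.

*Proof.* Let $h_n(\theta)$ be the maximum of $\int c_\theta\,d\pi$ over $\Pi(\alpha_n,\beta_n)$, and put
$$\rho_n(\theta)=h_n(\theta)-h_n(0)-q(\theta)+q(0)-Z_n(\dot c_\theta).$$

*Step 1 (Pointwise estimate).* Fix a small $\theta$. The moved samples $(\alpha_n^\theta,\beta_n^\theta)$ have the same law as $(\alpha_n,\beta_n)$. By (7) and Lemma 4,
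$$\mathbb E\,\Lambda(\alpha_n^\theta,\beta_n^\theta)\le C\gamma_n,\qquad\mathbb E\big|L(\alpha_n^\theta,\beta_n^\theta)-L_n\big|^2\le C|\theta|\gamma_n/n.$$
By assertions 2 and 3 of Lemma 2,
$$\int(\varphi_\theta-\varphi)\,d\alpha_n+\int(\tilde\varphi_\theta-\tilde\varphi)\,d\beta_n=q(\theta)-q(0)+Z_n(\dot c_\theta)+O(|\theta|^3),$$
up to a centered term with standard deviation at most $C|\theta|^2n^{-1/2}$. Inserting this into (4), we obtain
$$\mathbb E\big(|\rho_n(\theta)|-C|\theta|^{5/2}\big)_+\le C\Big(|\theta|^2n^{-1/2}+|\theta|\gamma_n+\sqrt{|\theta|\gamma_n/n}\Big).\tag{9}$$

*Step 2 (Uniformity).* On the unit ball, $\rho_n$ is a maximum over $\pi$ of smooth functions whose Hessians have a deterministic bound. Hence $\rho_n+K|\theta|^2$ is convex for a deterministic $K$. The expression inside the absolute value in (8) is the $t$-component of a subgradient of $\rho_n$ at $(E,0)$.

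Apply Lemma 5, with $\eta/2$ in place of $\eta$, to $\theta\mapsto s^{-2}\rho_n(s\theta)$. Choose $\delta$ so that, for $s\le2\delta$, the deterministic term in (9) contributes at most $\eta'/2$. By Markov's inequality at the finitely many points of $\mathcal S$, all subgradients of $\rho_n$ on $\{|\theta|\le s\}$ have norm at most $\eta s/2$, except with probability
$$C_\eta\Big(n^{-1/2}+\frac{\gamma_n}s+\sqrt{\frac{\gamma_n}{ns^3}}\Big)\le C_\eta'\Big(n^{-1/2}+\frac{\varepsilon_n}s\Big),\qquad\varepsilon_n\le s\le2\delta.$$

Fix $A\ge1$ and sum over the $O(\log n)$ scales $s=2^jA\varepsilon_n\le2\delta$. With probability at least $1-2C_\eta'/A-o(1)$, every subgradient at every $|\theta|\le\delta$ has norm at most $\eta|\theta|+\eta A\varepsilon_n$. Since $A$ is arbitrary, (8) follows. ∎

## 5 The alternating scheme and the limit law

For a coupling $\pi$ put
$$S_n(\pi)=\int uT(v)^\top d\pi-\bar U\bar Y^\top.$$
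The classical alternating scheme [1, 3] consists of an assignment step and a Procrustes step:
$$\pi^j\in\mathrm{Opt}_n(Q^j),\qquad Q^{j+1}\in\operatorname*{arg\,max}_{Q\in SO(d)}\langle Q,S_n(\pi^j)\rangle.\tag{10}$$
Ties may be broken arbitrarily. Under Assumption 2, let $|E|_{\mathcal A}^2=\langle\mathcal AE,E\rangle$ and
$$\kappa=\max_{E\ne0}\frac{\langle\mathcal BE,E\rangle}{\langle\mathcal AE,E\rangle}<1.$$

**Theorem 3 (Convergence in a fixed neighborhood).** Let Assumptions 1 and 2 hold, and let $\kappa<\kappa'<1$. There are $\delta_0>0$, independent of $n$, and random variables $\xi_n$ with the following property. With probability tending to one, every run of (10) started at $Q^0=\exp E^0$ with $|E^0|_{\mathcal A}\le\delta_0$ has the form $Q^j=\exp E^j$, where
$$|E^j-\bar E_n|_{\mathcal A}\le(\kappa')^j\,|E^0-\bar E_n|_{\mathcal A}+\xi_n\qquad\text{for all }j\ge0.$$
The variables $\xi_n$ obey the bounds in (1), and those in (2) under Assumption 3.

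*Proof.* *Step 1 (The Procrustes step).* Using the coupling $(\mathrm{id},QT)_\#\mu$ in Assumption 2 gives $\langle Q,S\rangle\le\langle I,S\rangle-c|Q-I|^2$. By compactness and the implicit function theorem, for $S'$ near $S$ the function $\langle Q,S'\rangle$ has a unique maximizer $e^{E'}$, and
$$\mathcal AE'=\operatorname{skew}(S')+O(|S'-S|^2).$$

*Step 2 (The assignment step).* Let $E$ be small and $\pi\in\mathrm{Opt}_n(e^E)$. We have $\bar U\bar Y^\top=O_P(1/n)$. The general case of Theorem 2, applied to the entries of $uT(v)^\top$, gives
$$|S_n(\pi)-S|\le C|E|+O_P(n^{-1/2}+e_n).$$
Next apply Theorem 2 to $f_F$, with $F$ running through a basis of $\mathfrak{so}(d)$. It shows that $\operatorname{skew}S_n(\pi)=\mathbf Z_n+\mathcal BE$, up to an error of the form in (8). Under Assumption 3 the functions $f_F$ are antisymmetric, so for $k\ge4$ the congruent case applies to them.

In both cases $n^{-1}+e_n^2\le C\varepsilon_n$. Also $\mathbf Z_n=(\mathcal A-\mathcal B)\bar E_n$. Hence, for every $\eta>0$, there are $\delta_\eta>0$ and $\Xi_n^\eta=O_P(\varepsilon_n)$ such that, with probability tending to one, every step $E\mapsto E'$ with $|E|_{\mathcal A}\le\delta_\eta$ satisfies
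$$\big|E'-\bar E_n-\mathcal A^{-1}\mathcal B(E-\bar E_n)\big|_{\mathcal A}\le\eta|E|_{\mathcal A}+\Xi_n^\eta.\tag{11}$$

*Step 3 (Iteration).* Put $\eta_0=(\kappa'-\kappa)/2$. If $2|\bar E_n|_{\mathcal A}\le|E|_{\mathcal A}\le\delta_{\eta_0}$, the left side of (11) is at most $2\eta_0|E-\bar E_n|_{\mathcal A}+\Xi_n^{\eta_0}$.

On the range $|E|_{\mathcal A}\le2|\bar E_n|_{\mathcal A}=O_P(n^{-1/2})$, we may use (11) with every fixed $\eta$. The supremum of the left side over this range is therefore $o_P(n^{-1/2})$ if $\varepsilon_n=o(n^{-1/2})$, and $O_P(\varepsilon_n)$ in the other cases.

Since $\mathcal A^{-1}\mathcal B$ has norm $\kappa$ with respect to $|\cdot|_{\mathcal A}$, we obtain
$$|E'-\bar E_n|_{\mathcal A}\le\kappa'|E-\bar E_n|_{\mathcal A}+(1-\kappa')\xi_n\qquad\text{for }|E|_{\mathcal A}\le\delta_{\eta_0},$$
with $\xi_n$ of the asserted size. Take $\delta_0=\delta_{\eta_0}/2$. As $\bar E_n$ and $\xi_n$ tend to zero in probability, induction keeps all iterates in the ball of radius $\delta_{\eta_0}$ and proves the estimate. ∎

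*Proof of Theorem 1.* Positivity of $\mathcal H$ was shown after (5). By Lemma 3 and the triangle inequality, the centered empirical objective converges in probability to $W_2^2(\mu_0,Q_\#\mu_1)$, uniformly in $Q$. Assumption 2 gives $\hat Q_n\to I$ in probability.

The constant sequence $(\hat Q_n,\hat\pi_n)$ is a run of (10). Letting $j\to\infty$ in Theorem 3 proves (1) and (2). For $k\le3$, apply Theorem 2 at $E=\hat E_n$ with arbitrarily small $\eta$ to obtain (3). ∎

**Remark 2 (Initialization).** Take a sufficiently fine finite net of $SO(d)$, depending only on $\mu_0,\mu_1$ and $\kappa'$. By the same uniform convergence, its best point lies in the basin of Theorem 3 with probability tending to one. Thus $O(\log n)$ assignment problems produce a rotation satisfying (1), and (2) under Assumption 3.

## 6 Congruent shapes

It remains to prove (7) in the congruent case. The general case used only the Poincaré inequality to bound $[L_n]_i$. We now show that $L_n$ depends on each sample point mostly through high frequencies.

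**Proposition 1.** Let Assumption 3 hold and $k\ge4$. Then (7) holds with $m=3$ and $\gamma_n=n^{-8/(3k)}\log^2n$.

We use three known facts.

**(F1)** For every $p$ there is $C_p\ge1$ with the following property. With $r=C_p(\log n/n)^{1/k}$, both $W_\infty(\alpha_n,\mu)$ and $W_\infty(\beta_n,\mu)$ are at most $r$, except with probability $O(n^{-p})$. See [18] for domains and [19] for closed manifolds.

**(F2)** The Gaussian bounds for the heat kernel and its derivatives [20] imply, for $j=0,1,2$ and $0<s\le1$,
$$|\nabla_x^jp_s(x,y)|\le Cs^{-j}K_s(x,y),\qquad K_s(x,y):=s^{-k}e^{-|x-y|/s}.$$

**(F3)** For Lipschitz $G$ there is a function $N\ge0$ with $\|N\|\le C\|\nabla G\|$ and
$$|G(x)-G(y)|\le|x-y|\,(N(x)+N(y)).$$
One can take a multiple of the maximal function of $|\nabla G|$ [21].

*Proof of Proposition 1.* Fix $\tau\in\{0,\tau_0\}$, so that $|u-v|^2/4\le D_\tau\le|u-v|^2/2$. Let $\sigma$ be an optimal permutation for $D_\tau$, and put $\ell_i=|U_i-V_{\sigma(i)}|$. Let $\iota$ be a uniform random index, independent of the samples. Lemma 3 gives $\mathbb E\,\ell_\iota^2\le Cr^2$.

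All quantities below are bounded by fixed powers of $n$. Taking $p$ large, we may therefore ignore the exceptional event in (F1) when estimating expectations. Outside that event we choose random points $x,y$ such that
$$|x-U_\iota|\le r,\qquad|y-V_{\sigma(\iota)}|\le r,$$
and such that each of $x,y$ has law $\mu$ conditionally on the samples.

*Step 1 (One-point costs).* Let $G_i(z)$ be the optimal total cost, without the factor $1/n$, when $U_i$ is replaced by $z$. It does not depend on $U_i$, and it has the form
$$G_i(z)=\min_j\{D_\tau(z,V_j)+C_{ij}\}.$$
Let $d_i(z)$ be the least distance from $z$ to a minimizing $V_j$. Then $d_i(U_i)\le\ell_i$, so $\mathbb E\|d_i\|^2\le Cr^2$. Moreover,
$$G_i(u)\le G_i(z)+C|u-z|\,\big(d_i(z)+|u-z|\big).$$

Let $\bar G$ be $n^{-1}\sum_lG_l$ minus its $\mu$-mean, and let $N$ be given by (F3) for $\bar G$. Put $a=Cr\,(r+n^{-1}\sum_ld_l)$, with $C$ large. Then
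$$\mathbb E\big(\|\nabla G_i\|^2+\|\nabla\bar G\|^2+\|N\|^2\big)\le Cr^2,\qquad\mathbb E\|a\|^2\le Cr^4,$$
and
$$\bar G(u)+r^2\le\bar G(z)+a(z)\qquad\text{if }|u-z|\le r.\tag{12}$$
Write
$$\omega^2=\mathbb E\,\mathrm{Var}_\mu G_1,\qquad b=\mathbb E[G_1]^2.$$
Then $\mathbb E\|\bar G\|^2\le\omega^2\le Cb$.

We claim that
$$\Gamma_i(z):=G_i(z)-G_i(U_i)-\bar G(z)+\bar G(U_i)\ge0.\tag{13}$$
For $l\ne i$, superpose the matchings defining $G_i(z)$ and $G_l(U_i)$. In the resulting bipartite multigraph, $z$ and $U_l$ have degree one and all other vertices have degree two. It therefore consists of even cycles and an even path from $z$ to $U_l$. Coloring the edges alternately gives competitors for $G_l(z)$ and $G_i(U_i)$. Thus
$$G_l(z)+G_i(U_i)\le G_i(z)+G_l(U_i).$$
Averaging over $l$ proves (13).

*Step 2 (Edge lengths).* The odd function $\Theta(t)=t|t|$ satisfies
$$h^2/2\le\Theta(t+h)-\Theta(t)\le2h(|t|+h)\qquad\text{for }h\ge0.\tag{14}$$
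By (13),
$$\bar G(y)-\bar G(U_\iota)\le G_\iota(y)-G_\iota(U_\iota)\le r^2-\ell_\iota^2/4.$$
Together with (12), this gives $\bar G(y)+\ell_\iota^2/4\le\bar G(x)+a(x)$. Apply $\Theta$ and use (14). Since $\bar G(x)$ and $\bar G(y)$ have the same law,
$$\mathbb E\,\ell_\iota^4\le C(r^2\omega+r^4).\tag{15}$$

*Step 3 (The functions $\Gamma_i$).* Let $r\le s\le1$. Since $G_i$ is independent of $U_i$, the kernel $K_s$ is symmetric and $\Theta$ is odd,
$$\mathbb E\int\Theta\big(G_i(z)-G_i(U_i)\big)K_s(U_i,z)\,d\mu(z)=0.$$
By (13) and (14), it follows that
$$\tfrac12\,\mathbb E\int\Gamma_\iota^2\,K_s(U_\iota,\cdot)\,d\mu\le\mathbb E\,\Psi(U_\iota),\qquad\Psi(u):=\int\Theta\big(\bar G(u)-\bar G(z)\big)K_s(u,z)\,d\mu(z).$$
Antisymmetry gives $\int\Psi\,d\mu=0$.

We have $|K_s(U_\iota,z)-K_s(x,z)|\le C(r/s)K_s(x,z)$. Hence (12) and (14) imply
$$\Psi(U_\iota)-\Psi(x)\le C\int\Big(a(x)\,|\bar G(x)-\bar G(z)|+a(x)^2+\frac rs|\bar G(x)-\bar G(z)|^2\Big)K_s(x,z)\,d\mu(z).$$
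The double integral of $|\bar G(x)-\bar G(z)|^2K_s(x,z)$ is at most $C\|\bar G\|^2$. By (F3) it is also at most $Cs^2\|N\|^2$, and thus at most $Cs\|N\|\|\bar G\|$. Taking expectations,
$$\mathbb E\int\Gamma_\iota^2\,K_s(U_\iota,\cdot)\,d\mu\le C(r^2\omega+r^4).\tag{16}$$

*Step 4 (Energy at scale $s$).* Define $\mathcal E(s)=\mathbb E\int\nabla H_sG_1\cdot\nabla G_1\,d\mu$. Almost surely,
$$\zeta_i:=\nabla G_i(U_i)=\nabla_uD_\tau(U_i,V_{\sigma(i)}).$$
This is the tangential part of $U_i-V_{\sigma(i)}$, up to $O(\ell_i^2)$. Let $r\le s\le1$ and $\chi=H_s\bar G$. Independence of $G_i$ and $U_i$ gives
$$\mathcal E(s)=\mathbb E\big[\nabla\chi(U_\iota)\cdot\zeta_\iota\big]+\mathbb E\big[\nabla H_s\Gamma_\iota(U_\iota)\cdot\zeta_\iota\big].\tag{17}$$
By (F2) and (16), the second term is at most $Cs^{-1}r(r^2\omega+r^4)^{1/2}$.

For the first term, put
$$N_s(x)=N(x)+\int N(z)\,\frac{|x-z|}{s}\,K_s(x,z)\,d\mu(z).$$
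Schur's test gives $\|N_s\|\le C\|N\|$. For $|z-x|\le Cs$, facts (F2) and (F3) yield
$$|\chi(z)-\bar G(x)|+s|\nabla\chi(z)|+s^2|\nabla^2\chi(z)|\le CsN_s(x),$$
and the same holds with $y$ in place of $x$. Consequently,
$$\big|\nabla\chi(U_\iota)\cdot\zeta_\iota-\chi(U_\iota)+\chi(V_{\sigma(\iota)})\big|\le Cs^{-1}\ell_\iota^2\,\big(N_s(x)+N_s(y)\big).$$
For $\ell_\iota\le s$, this is Taylor's formula. For $\ell_\iota>s$, the preceding estimate and (F3) bound both $|\nabla\chi(U_\iota)\cdot\zeta_\iota|$ and $|\chi(U_\iota)-\chi(V_{\sigma(\iota)})|$ by $C\ell_\iota(N_s(x)+N_s(y))$, which suffices. By (15), the expectation of the right side is again at most $Cs^{-1}r(r^2\omega+r^4)^{1/2}$.

Finally, (6) and $k\ge4$ give
$$\mathbb E\Big|\int\chi\,d(\alpha_n-\beta_n)\Big|\le\mathbb E\big[\|H_s(\alpha_n-\beta_n)\|_{-1}\|\nabla\bar G\|\big]\le Cr^2(r/s)^{k/2-1}\le Cr^3/s.$$
Inserting these bounds into (17), we obtain
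$$\mathcal E(s)\le\frac Cs\big(r^2\omega^{1/2}+r^3\big),\qquad r\le s\le1.$$

*Step 5 (Conclusion).* For $s<r$ we have $\mathcal E(s)\le\mathbb E\|\nabla G_1\|^2\le Cr^2$. Also $\int_0^1\lambda e^{-s^2\lambda}ds\ge c\sqrt\lambda$ for $\lambda\ge\lambda_1$. Using $\omega^2\le Cb$, we find
$$b\le C\int_0^1\mathcal E(s)\,ds\le C\big(r^2b^{1/4}+r^3\big)\log n.$$
Hence $b\le Cr^{8/3}(\log n)^{4/3}\le C\gamma_n$. By the Cauchy–Schwarz inequality and (15),
$$\mathbb E\,\ell_\iota^3\le C(r^2\omega^{1/2}+r^3)\le C\gamma_n.$$
For $\tau=0$, symmetry of the two samples shows that the second term in (7) equals $2b$. For $\tau=\tau_0$, using $\sigma$ as a competitor for $L$ gives $\mathbb E\,\Lambda(\alpha_n,\beta_n)\le\tau_0\,\mathbb E\,\ell_\iota^3$. This proves (7). ∎

## 7 Discussion: Why is dimension four critical?

For shapes that are not congruent, the matching cost of order $n^{-2/k}$ can bias the rotation. The following example shows that this happens even for nearly congruent shapes.

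**Theorem 4 (Sharpness).** For every $k\ge4$ there is a pair in $\mathbb R^{k+2}$ satisfying Assumptions 1 and 2, together with $F\in\mathfrak{so}(k+2)$ and $c>0$, such that
$$\mathbb P\big(\langle\mathcal HF,\hat E_n\rangle\le Z_n(f_F)-c\,n^{-2/k}\big)\longrightarrow1.\tag{18}$$
Thus, for $k=4$, the sequence $\sqrt n\,\hat E_n$ has no centered Gaussian limit. For $k\ge5$, there is $c'>0$ such that $|\hat E_n|\ge c'n^{-2/k}$ with probability tending to one.

*Proof.* *Step 1 (The pair).* Let $s$ be uniform on $[0,1]$, and let $J$ be the rotation by $\pi/2$ in $\mathbb R^2$. Let $x(s)$ and $h(s)$ be the centered versions of $(s,s^2)$ and $(3s^2,4s^3)$. Direct computation gives
$$h'=6s\,x',\qquad\int_0^1x\cdot Jh\,ds=-\tfrac1{30},\qquad\int_0^1|x|^2ds=\tfrac{31}{180}.$$
For small $\epsilon>0$, the curve $y=x+\epsilon(h-\frac6{31}Jx)$ therefore satisfies
$$\int_0^1x\cdot Jy\,ds=0,\qquad x'\cdot Jy'=\tfrac{6\epsilon}{31}|x'|^2>0.\tag{19}$$

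Let $z$ be independent of $s$, with a smooth positive density on a sphere in $\mathbb R^k$ that no nontrivial isometry preserves. Translate and dilate it so that it is centered and all its covariance eigenvalues exceed those of $x(s)$. Let $\mu$ be the law of $(x(s),z)$, and set
$$T(x(s),z)=(y(s),z).$$
We have $x'(s)\cdot y'(s')\ge1/2$ for all $s,s'$. Hence Assumption 1 holds with $\varphi=\int_0^sx'\cdot y+|z|^2/2$.

A rotation preserving $\mu$ commutes with its covariance. It therefore preserves both factors and is the identity. By Remark 1, Assumption 2 holds at $\epsilon=0$.

By (19), the matrix $S$ is symmetric for all $\epsilon$. The operator $\mathcal H$ depends continuously on $\epsilon$, and the remainder in (5) is uniform for small $\epsilon$. So quadratic growth holds in a fixed neighborhood of $I$. Outside this neighborhood, continuity of $W_2$ gives a fixed positive gap. Thus Assumption 2 holds for a small $\epsilon>0$, which we now fix.

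*Step 2 (The optimality condition).* Let $F=J\oplus0$. Write $s,s'$ for the arc parameters of $u,v$, so that $f_F(u,v)=x(s)\cdot Jy(s')$. Its differential in $u$ on the diagonal is exact. Hence $w_F=0$ and $\mathcal HF=\mathcal AF$, while $\psi_F=\int_0^sx'\cdot Jy$ up to a constant. By (19),
$$\int f_F\,d\hat\pi_n=Z_n(f_F)-\int B\,d\hat\pi_n,\qquad B(u,v):=\int_{s'}^sx'(t)\cdot J\big(y(t)-y(s')\big)\,dt.$$
Moreover, $B\ge c|s-s'|^2$ when $|s-s'|$ is small.

Optimality of $\hat Q_n$ gives $\langle F\hat Q_n,S_n(\hat\pi_n)\rangle=0$. Put $r=n^{-1/k}$. Theorems 1 and 2 give $\hat E_n=O_P(r^2)$ and $S_n(\hat\pi_n)\to S$ in probability. Since $S$ is symmetric, $\langle FE,S\rangle=-\langle\mathcal AF,E\rangle$ for all $E\in\mathfrak{so}(k+2)$. It follows that
$$\langle\mathcal HF,\hat E_n\rangle=Z_n(f_F)-\int B\,d\hat\pi_n+o_P(r^2).\tag{20}$$

*Step 3 (All edges are short).* Up to functions of one variable, $\hat\pi_n$ minimizes the cost
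$$\hat D(u,v)=D(u,v)-(u-v)\cdot(\hat Q_n-I)T(v).$$
Young's inequality gives $\int|u-v|^2d\hat\pi_n\le C(L_n+|\hat E_n|^2)$. The tensorized Poincaré inequality gives $\mathrm{Var}\,L_n\le Ce_n/n=o(r^4)$. Hence, for a fixed $A$ and with probability tending to one, at least half of the mass of $\hat\pi_n$ lies in $\{|u-v|\le Ar\}$.

Fix an integer $l$. With probability tending to one, every point of $M$ is within $1/l$ of both endpoints of some pair in $\operatorname{supp}\hat\pi_n$. Given $(u,v)$ in this support, choose $l$ such pairs $(u_i,v_i)$ along a path from $u$ to $v$, with steps of length $O(1/l)$. Cyclical monotonicity gives
$$\hat D(u,v)+\sum_{i=1}^l\hat D(u_i,v_i)\le\hat D(u,v_1)+\sum_{i<l}\hat D(u_i,v_{i+1})+\hat D(u_l,v).$$
Thus $D(u,v)\le C/l+Cl|\hat E_n|$. Since $l$ is arbitrary, the longest edge tends to zero in probability. In particular, $B\ge c|s-s'|^2$ on $\operatorname{supp}\hat\pi_n$ with probability tending to one.

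*Step 4 (Many edges have a component along the arc).* For $a>0$, count the pairs $(U_i,V_j)$ at distance at most $Ar$ whose arc parameters differ by at most $ar$. Conditionally on either point, a pair has this property with probability at most $CaA^{k-1}/n$. The count therefore has mean at most $CaA^{k-1}n$ and variance $O(n)$. For small fixed $a$, it is at most $n/4$ with probability tending to one.

Each pair carries mass at most $1/n$. So at least a quarter of the mass of $\hat\pi_n$ satisfies $|s-s'|>ar$, and $\int B\,d\hat\pi_n\ge cr^2$. Together with (20), this proves (18).

For $k\ge5$ we have $Z_n(f_F)=o_P(r^2)$, which gives the lower bound on $|\hat E_n|$. For $k=4$, (18) and the central limit theorem for $Z_n(f_F)$ give
$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,\langle\mathcal HF,\hat E_n\rangle\le-c/2\big)>\tfrac12.$$
This excludes a centered Gaussian limit. ∎

**Conclusion.** Under Assumptions 1 and 2, the parametric rate holds for all pairs exactly when $k\le4$, and the centered limit law holds for all pairs exactly when $k\le3$. For congruent shapes, the leading bias cancels by antisymmetry. We do not know whether their limit law holds beyond $k=5$, and we do not claim that (2) is sharp for $k\ge6$. The algorithmic result concerns exact assignment steps and does not cover the grid-based primal–dual method of [4].
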